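# Near-optimal Inference of Dose-Affinity-Response Functions with Any Number of Activity Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a mechanistic model of transcription requires learning how binding sites respond to the transcription factors that occupy them. In the model of Tanay and Shamir this response is a monotone function of dose and affinity with $k$ activity levels. Their algorithm optimizes one such function, with the others fixed, in time exponential in $k$. We give a deterministic approximation scheme for the same problem whose exponent does not depend on $k$. For every fixed $\varepsilon>0$ it runs in polynomial time and attains a $1-\varepsilon$ fraction of the best possible gain over a constant response. It applies to scores that add up over dose intervals and do not decrease when an interval is split, including consistency and mutual information. For consistency with a bounded number of expression levels, the score itself can be approximated with an exponent that is also independent of $\varepsilon$. Finally, we show that when $k$ is part of the input, exact optimization of consistency is NP-hard even with one transcription factor and binary expression data.

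## 1 Introduction

A transcription factor (TF) rarely acts as a simple switch. Its effect on a gene varies with its concentration and with the strength of its binding to the promoter. Tanay and Shamir [12] describe this by a dose-affinity-response (DAR) function, which assigns one of $k$ activity levels to each dose and affinity, monotonically in both. The number $k$ sets the resolution of the model.

The central computational step in their framework is to optimize the DAR function of one TF while the others are held fixed. For $v$ genes and $u$ conditions they solve it exactly in time $O(vu^k(\log(vu^k)+k+\Phi))$, where $\Phi$ is the cost of scoring one gene. They also prove that optimizing many TFs together is NP-hard. We know of no later improvement of their algorithm, and of no approximation scheme or hardness result for one TF with unbounded $k$.

Several neighboring problems have been studied. With one gene, the task is to split a numerical attribute optimally, which dynamic programming does efficiently (see Elomaa and Rousu [5]). Bach [1] treats isotonic regression with non-convex losses through submodular optimization, but DAR scores couple successive thresholds and need not have that structure. Kratsch et al. [9] and Kozma and Tan [8] give exact algorithms for discretizing two attributes by axis-parallel lines, whereas the boundaries of a DAR function are staircases. Haase and Kindermann [6] use Baker's shifting technique [2] to turn a dynamic program that is exponential in the number of layers into an approximation scheme for a rectangle layout problem. Shifting alone does not suffice here: even if some levels are left unscored, the remaining groups of staircases must avoid crossing each other.

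In this work we remove $k$ from the exponent, at the price of an arbitrarily small loss, for a class of scores that includes consistency and mutual information. We optimize a probability distribution over functions with few levels, sample from it, and merge the samples by sorting their values in each cell. The relaxation is analyzed by shifting [2, 7], and the sampling is derandomized by conditional expectations [11]. Coordinatewise sorting is the device behind the median stable matchings of Teo and Sethuraman [13]. Our main task is to show that sorting nearly preserves a score that is not additive over cells.

We then show that approximation is necessary unless P = NP. Optimizing consistency is NP-hard for a single TF, and under the Exponential Time Hypothesis (ETH) the exponent of an exact algorithm cannot be sublinear in $k$. The reduction starts from Marx's grid tiling formulation of Clique [10].

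## 2 The model and its scores

### 2.1 The dose-affinity grid

We recall the part of [12] that we need. A TF $t$ regulates $v$ genes, each with a known affinity. In each of $u$ conditions we know the dose of $t$ and the expression level of each gene, which takes one of $C$ values. The DAR functions of the other TFs are fixed. Thus each gene has, in each condition, a known *context*, namely the vector of activities of its other sites. Genes not regulated by $t$ contribute a constant to the score and are omitted.

Form a grid with a column for each distinct affinity and a row for each distinct dose, both in increasing order. A **DAR function** is a map $f$ from the cells to $\{0,\dots,k-1\}$ that is non-decreasing along rows and columns. A *segment* is a set of consecutive cells in one column. A *run* of a monotone function is a maximal segment on which it is constant.

The restriction of $f$ to a column is its *profile*, and there are at most $(u+1)^{k-1}$ profiles. The *profile graph* has a node for each column and profile. An arc joins profiles of consecutive columns whenever the second is pointwise at least the first. DAR functions are the paths from the first column to the last, and the exact algorithm of [12] is a longest path computation in a sparser form of this graph.

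### 2.2 Scoring a function

**Definition 1** *A score $\phi$ is* **subadditive** *if*
$$\phi(f)=\phi_0+\sum_{I\text{ a run of }f}w(I),$$
*where $\phi_0$ is constant and $w(I\cup J)\le w(I)+w(J)$ for any two disjoint adjacent segments of a column. The* **gain** *of $f$ is $G(f)=\phi(f)-\phi(\mathbf 0)$, where $\mathbf 0$ is the constant function. We write $G^*$ for the largest gain of a DAR function with $k$ levels, and put $w(\emptyset)=0$.*

For a gene in the column of $I$, let $n_{x,e}$ count the conditions with dose in $I$, context $x$ and expression level $e$, and let $n_x=\sum_e n_{x,e}$. Two of the scores in [12] are obtained by summing the following weights over the genes of the column.

- *Consistency*, the number of correct predictions under the best regulation function, has weight $\sum_x\max_e n_{x,e}$. This is clearly subadditive.
- *Mutual information* has weight $\frac1u\sum_{x,e}n_{x,e}\log(n_{x,e}/n_x)$, with $\phi_0$ the sum of the genes' expression entropies. It is subadditive by concavity of entropy.

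Both have $\phi(\mathbf 0)\ge0$, so approximating the gain also approximates the score within the same ratio.

We take $w$ as a table of rational numbers. This loses nothing for mutual information. A positive gain is then at least $u^{-5}$, by Pinsker's inequality: some combination of activity and context has frequency at least $1/u$, and its expression distribution differs from that of its context by at least $u^{-2}$ in some coordinate. Replace each $w(I)$ by a rational in $[w(I)+\eta,\,w(I)+2\eta]$, where $\eta=\varepsilon/(8u^6v)$. This preserves subadditivity and changes each gain by at most $\varepsilon u^{-5}/4$. Hence ratio $1-\varepsilon/2$ for the new table gives ratio $1-\varepsilon$ for the original one.

### 2.3 Properties of subadditive scores

We need two observations. First, write $(y,z]$ for rows $y+1,\dots,z$ of a column, and replace $w(y,z]$ by
$$w(0,y]+w(y,z]-w(0,z].$$
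The new weight is non-negative. It is subadditive, since we subtracted an additive function, and its sum over the runs telescopes to the gain. We may therefore assume that
$$w\ge0,\qquad G(f)=\sum_{I\text{ a run of }f}w(I).\tag{1}$$
We use this formula for monotone functions with any number of levels.

Second, let $\mathcal P$ be a random family of disjoint subsegments of a segment $I$, covering every cell of $I$ with the same probability $\pi$. Then
$$\mathbb E\sum_{J\in\mathcal P}w(J)\ge\pi\,w(I).\tag{2}$$
To see this, regard $J=(y,z]$ as an arc from $y$ to $z$ carrying $\Pr[J\in\mathcal P]$ units. Equal coverage says that this is a flow of value $\pi$ from one end of $I$ to the other. Decompose it into paths. Each path is a partition of $I$, and so has weight at least $w(I)$.

## 3 Model optimization

### 3.1 An approximation scheme

An optimal function can be sliced into bands of a constant number of levels, and one band can be optimized in polynomial time. Bands chosen separately, however, will overlap and cross. We choose them at random so that every cell lies in $N$ bands on average. We then uncross them by sorting and keep every $N$th one. Sorting causes damage where two bands have similar values in the same cell, and we make such cells rare.

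**Proposition 1** *For every subadditive score, every $k$ and every $0<\varepsilon<1$, a DAR function with $k$ levels and gain at least $(1-\varepsilon)G^*$ can be found deterministically in time $u^{O(\varepsilon^{-5})}$ times a fixed polynomial in the input size. In particular, single DAR optimization with $k$ in the input has a polynomial time approximation scheme for consistency and for mutual information.*

**Proof:** Let $q=\lceil12/\varepsilon\rceil$. If $k\ge u$, giving each row its own level is optimal by subadditivity. If $k\le q^5$, we use the exact algorithm. Otherwise set
$$N=q^2,\quad D=q^3,\quad L=q^4,\quad m=\Big\lceil\frac{k+L-1}{L}\Big\rceil,\quad M=mN,\quad \rho=\frac1{mD}.$$

*Step 1: a distribution over bands.* A *band* is a monotone map $b$ from the grid to $\{0,\dots,L+1\}$. For $1\le a\le D$, a cell $p$ is in *layer* $a$ of $b$ if $\lceil b(p)/q\rceil=a$. Cells with value $0$ or $L+1$ are in no layer. Let $V_a(b)$ be the total weight of the runs of $b$ in layer $a$. We seek a distribution $\mu$ over bands that maximizes $\zeta$ subject to
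$$\Pr_{b\sim\mu}[p\text{ is in layer }a\text{ of }b]=\rho,\qquad \mathbb E_{b\sim\mu}V_a(b)\ge\zeta\qquad\text{for all }p,a.\tag{3}$$

Bands are paths in the profile graph with $L+2$ levels. A distribution gives a unit flow in that graph, and the quantities in (3) are linear in the flow through the nodes. Conversely, a unit flow decomposes into polynomially many paths. So linear programming finds an optimal $\mu$, listed explicitly, in time polynomial in the input size and $(u+1)^{L+1}$.

The program is feasible with $\zeta=\rho G^*$. Indeed, take an optimal $f^*$, add a uniformly random $\tau\in\{L-mL+1,\dots,L\}$, and truncate the result to $[0,L+1]$. As $mL\ge k+L-1$, each level of $f^*$ is sent to each value in $\{1,\dots,L\}$ by exactly one $\tau$. Hence each run of $f^*$ becomes a run in layer $a$ with probability $q/(mL)=\rho$.

*Step 2: sampling.* Draw $b_1,\dots,b_M$ independently from $\mu$. For $1\le a\le D+1$ put
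$$S_a(p)=\{i:\lceil b_i(p)/q\rceil\ge a\}.$$
Fix a column, a sample index $i$, a *rank* $j\in\{1,\dots,M\}$ and a value $\ell\in\{1,\dots,L\}$, and let $a=\lceil\ell/q\rceil$. The corresponding *piece* consists of the cells $p$ of that column with
$$b_i(p)=\ell,\qquad |S_a(p)|=j,\qquad |S_{a+1}(p)|=j-1,\qquad |S_{D+1}(p)|\ge j-N.\tag{4}$$
Each condition restricts a monotone function of $p$ to an interval. A piece is therefore a segment, possibly empty. Let $Z$ be the total weight of all pieces. We claim that
$$\mathbb E Z\ge N\Big(1-\frac3{2q}\Big)G^*.\tag{5}$$

Condition on $b_i$, and let $I$ be one of its runs in layer $a$. The pieces with index $i$ that meet $I$ are disjoint and contained in $I$. A cell $p\in I$ belongs to one of them exactly when no other sample has $p$ in layer $a$, and fewer than $N$ samples have $p$ in layers $a+1,\dots,D$. By independence and the equalities in (3), the probability $\pi_a$ of this event depends only on $a$. By (2), these pieces have expected total weight at least $\pi_aw(I)$. Summing over runs and samples gives
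$$\mathbb EZ\ge M\sum_a\pi_a\,\mathbb EV_a(b)\ge\Big(M\rho\sum_a\pi_a\Big)G^*.$$

The factor in parentheses is the expected number of samples that have a piece containing a given cell $p$. Let $X$ count the samples that have $p$ in some layer. Let $Y$ count those among them that share this layer with another sample. List the $X$ samples by decreasing layer. Each of the first $\min(X,N)$ has a piece containing $p$, unless it is counted by $Y$.

Now $X$ is binomial with mean $MD\rho=N$ and variance at most $N$, so
$$\mathbb E\min(X,N)=N-\tfrac12\mathbb E|X-N|\ge N-\tfrac12\sqrt N.$$
Also $\mathbb EY\le M^2D\rho^2=N^2/D=N/q$. Subtracting proves (5).

*Step 3: derandomization.* We fix $b_1,b_2,\dots$ in turn, each time choosing a band in the support of $\mu$ that maximizes the conditional expectation of $Z$. To compute it, we need the probability that a given piece equals a given segment $J$. Since pieces are segments, this event is decided by testing (4) at the two end cells of $J$ and at their outside neighbors in the column.

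Given $b_i$, these tests depend on at most twelve counts. The vector of counts is a sum of $M$ independent 0/1 vectors, some already fixed. Its distribution is obtained by $M$ convolutions on at most $(M+1)^{12}$ points. We thus find bands for which $Z$ is at least the right side of (5), in time polynomial in the input size, $q$ and the size of $\mu$.

*Step 4: sorting.* Let $g_1(p)\ge\dots\ge g_M(p)$ be the numbers $b_i(p)$ in sorted order. Each $g_j$ is monotone. Put $g_j\equiv L+1$ for $j\le0$, $g_{M+1}\equiv0$, and $c_j=\lceil g_j/q\rceil$. For each residue $r$ modulo $N$ define
$$F_r=\sum_{1\le j\le M,\ j\equiv r}\big(g_j+c_{j-1}+c_{j+1}\big).$$
This function is monotone, with values in $\{0,\dots,R\}$, where $R=m(L+2D+3)$. All its summands are monotone, so each is constant on every run of $F_r$.

We claim that a piece $P$ of rank $j\equiv r$ is a union of runs of $F_r$. At a cell $p\in P$, (4) gives
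$$g_j=\ell,\qquad c_{j-1}>a>c_{j+1},\qquad g_{j-N}=L+1.$$
Every function appearing here is a summand of $F_r$ or a constant. So the same relations hold at any $p'$ in the run of $p$, and they imply the last three conditions of (4) at $p'$.

The sets $S_a(p)$ and $S_a(p')$ are nested and have the same size, hence are equal. The same holds for $S_{a+1}$. Thus $i$ is still the only member of $S_a\setminus S_{a+1}$ at $p'$, and $b_i(p')=g_j(p')=\ell$. This shows $p'\in P$ and proves the claim.

Pieces whose ranks are congruent to $r$ are also disjoint. Indeed, (4) implies
$$|S_{D+1}(p)|<j\le|S_{D+1}(p)|+N.$$
So $p$ and $r$ determine $j$, then $\ell=g_j(p)$, and then $i$. By subadditivity and (1), $G(F_r)$ is at least the total weight of these pieces. Hence $\sum_rG(F_r)\ge Z$, and the best of the $N$ functions, which we call $F$, satisfies
$$G(F)\ge\Big(1-\frac3{2q}\Big)G^*.$$

*Step 5: returning to $k$ levels.* We must remove $d=R-(k-1)$ of the $R$ boundaries between consecutive values of $F$. Since $mL\le k-1+2L$ and $R\ge k>qL$,
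$$\frac dR\le\frac{2L}R+\frac{2D+3}L\le\frac5q.$$

Let $W_\theta$ be the total weight of the runs of $F$ with value $\theta$. Give the boundary between $\theta-1$ and $\theta$ the cost $W_{\theta-1}+W_\theta$. The costs sum to at most $2G(F)$, so the $d$ cheapest boundaries cost at most $10G(F)/q$ in total. Remove them and renumber the merged levels, obtaining a DAR function $f$ with $k$ levels.

A level that is adjacent to no removed boundary keeps its runs, and all new runs have non-negative weight. Therefore
$$G(f)\ge\Big(1-\frac{10}q\Big)\Big(1-\frac3{2q}\Big)G^*\ge(1-\varepsilon)G^*.$$
Up to a fixed polynomial factor, the exact case takes time $u^{O(q^5)}$ and Steps 1–5 take time $u^{O(q^4)}$. ■

### 3.2 Few expression levels

Expression data are usually discretized into a small alphabet. If we then approximate the consistency score rather than its gain, $\varepsilon$ can also be removed from the exponent of $u$. The idea is to coarsen the doses until thin bands suffice.

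**Proposition 2** *For consistency with $C$ expression levels, every $k$ and every $0<\varepsilon<1$, a DAR function with $k$ levels and at least $1-\varepsilon$ times the optimal score can be found deterministically in time $2^{O(q^5\log q)}$ times a fixed polynomial in the input size, where $q=\lceil15C/\varepsilon\rceil$.*

**Proof:** Every function scores at least $uv/C$, so an additive loss of $15uv/q$ is acceptable. As before, assume $k<u$.

Describe a boundary between rows by the number of conditions below it. Divide $[0,u)$ into $qk$ equal half-open windows. Keep the boundary $u$, and the lowest boundary in each window that contains one. Rounding all thresholds of a DAR function down to kept boundaries preserves monotonicity. For each gene it changes the activity in at most $u/q$ conditions. Keeping the same regulation functions, we lose at most $uv/q$ correct predictions. We may thus merge the rows between kept boundaries and work with at most $qk$ rows.

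If $k\le q^5$, there are $2^{O(q^5\log q)}$ profiles and we solve the merged instance exactly. Otherwise let $f^*$ be optimal for it, and obtain $f^\circ$ by adding $\lfloor(y-1)/q^2\rfloor$ in row $y$. This only splits runs, so $G(f^\circ)\ge G(f^*)$. The function $f^\circ$ has at most $k'=k+\lfloor k/q\rfloor$ levels, and its runs have at most $q^2$ cells.

Perform Steps 1–4 with the present $q$, and with $k'$ in place of $k$ in the definition of $m$. Allow only profiles that take each value $1,\dots,L$ at most $q^2$ times. There are at most $(u+1)(q^2+1)^L$ of these, which gives the time bound. The truncated shifts of $f^\circ$ use only such profiles, so $\zeta\ge\rho G(f^*)$.

In Step 5 we remove at most $k/q$ additional boundaries, so $d/R\le6/q$. The final gain is at least $(1-14/q)G(f^*)$. As $G(f^*)\le uv$, the total loss is at most $15uv/q$. ■

### 3.3 Hardness for a single TF

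We now show that neither scheme can be replaced by an exact polynomial algorithm unless P = NP. We use the following facts about deciding whether a graph has a clique of size $\kappa$. The problem is NP-hard and W[1]-hard in $\kappa$ [4]. Under ETH, it cannot be solved in time $\psi(\kappa)\cdot(\text{input size})^{o(\kappa)}$ for any computable $\psi$ [3].

**Proposition 3** *(a) With $k$ in the input, optimizing consistency is NP-hard and W[1]-hard in $k$, even for a model with one TF and binary expression. It has no fully polynomial approximation scheme unless P = NP. Under ETH it has no exact algorithm with time $\psi(k)(uv)^{o(k)}$ for computable $\psi$.*

*(b) For subadditive scores given by tables, the running time in Proposition 1 cannot be reduced to a computable function of $\varepsilon$ times a fixed polynomial unless FPT = W[1].*

**Proof:** We pass through an intermediate problem. There are $K$ *registers* $h_1,\dots,h_K$ with values in $\{1,\dots,B\}$, each non-increasing over time. We are given a sequence of *checks* $(j,Q)$, each requiring $(h_j,h_{j+1})\in Q$ at its moment. The question is whether all checks can be passed.

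*From Clique to registers.* Take variables $x_{rc}$, for $1\le r,c\le\kappa$, whose values are ordered pairs of vertices. A diagonal variable is allowed to be a pair of equal vertices, and any other variable a pair of adjacent vertices. Neighboring variables in a row must agree on the first vertex, and those in a column on the second. This system is solvable exactly when there is a $\kappa$-clique.

Number the ordered pairs $1,\dots,n$, and set $K=4\kappa-2$ and $B=(2\kappa-1)n$. The variable $x_{rc}$ has index $s=r+c-1$, time $\sigma=r-c$ and offset $o=(\kappa-1-\sigma)n$. Its value $\alpha$ is coded as $o+\alpha$ in register $2s-1$, and as $o+n+1-\alpha$ in register $2s$. There are two kinds of checks.

- At times $\sigma-\frac23$ and $\sigma+\frac23$, the two registers of the variable must code one allowed value.
- Neighboring variables have indices $s,s+1$ and times differing by one. Midway between these times, registers $2s$ and $2s+1$ must code values that agree as required.

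Simultaneous checks are ordered arbitrarily. Their total number is $T=O(\kappa^2)$.

Variables with the same index have disjoint time windows, and later ones have smaller codes. So a solution of the system passes all checks. Conversely, if all checks pass, the two registers of a variable have the same sum at both ends of its window. Neither can increase, so both are constant there, and the coded values solve the system.

*From registers to consistency.* Let $k=K+1$, $\Lambda=10B+1$ and $u=k\Lambda$, with all doses distinct. Each gene is then a binary string of length $u$. For a given gene, let $z_j$ be the number of conditions with activity below $j$, so that $z_0=0$ and $z_k=u$. DAR functions correspond to choices of thresholds $z_1\le\dots\le z_K$ that do not increase with affinity. Put $y_j(h)=j\Lambda+2h$, and call $[y_j(1),y_j(B)]$ *track* $j$.

For each check $(j,Q)$ and each $(\alpha,\beta)\in Q$ we create a *test gene*. Write $A=y_j(\alpha)$, $A'=y_{j+1}(\beta)$ and $A'-A=2\lambda+1$, where $\lambda\ge4B+1$. The gene's string is
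$$0^{A}\,1^{2B}\,0^{\lambda}\,1^{\lambda+1-2B}\,0^{u-A'}.$$

Suppose that every threshold lies in its track. The consistency of this gene is its number of zeros, plus the excess of ones over zeros in each run where that excess is positive. In the run $(z_j,z_{j+1}]$ the excess is
$$1-|z_j-A|-|z_{j+1}-A'|.$$
Every other run has length greater than $8B$ and fewer than $2B$ ones. So the gene scores its number of zeros, plus a bonus of one exactly when $z_j=A$ and $z_{j+1}=A'$.

Give the test genes increasing affinities, ordered by check and, within a check, by increasing lexicographic order of $(\alpha,\beta)$. At most one gene per check can earn its bonus, since two bonuses would require a threshold to rise.

Let $H$ be one more than $u$ times the number of test genes. Before the tests, place $H$ *guard genes* whose strings change symbol exactly at the positions $y_1(B),\dots,y_K(B)$. After the tests, place $H$ guards that change exactly at $y_1(1),\dots,y_K(1)$. The target score is $2Hu+T$ plus the number of zeros in the test genes.

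If all checks can be passed, we reach the target by fitting the guards perfectly and using $z_j=y_j(h_j)$ on the genes of each check. Conversely, suppose the target is reached. Each group of guards contains a perfectly predicted gene, since otherwise the score is below $2Hu$. The thresholds of such a gene are exactly its $K$ change points. Monotonicity then confines the thresholds of all test genes to their tracks, so every check has a gene earning a bonus. Reading $h_j=\lfloor(z_j-j\Lambda)/2\rfloor$ at these genes passes all checks.

The reduction is polynomial and has $k=4\kappa-1$. Scores are integers of at most $uv$, so an approximation with $\varepsilon<1/(uv)$ is exact. This proves (a).

*Tabulated scores.* For (b), keep the same rows, with one column per check and one guard column at each end. Give weight 2 to the $k$ intended runs of each guard column. In the column of check $(j,Q)$, give weight 2 to the segments $(y_j(\alpha),y_{j+1}(\beta)]$ with $(\alpha,\beta)\in Q$. All other nonempty segments get weight 1. Weights in $\{1,2\}$ are automatically subadditive.

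A guard column scores at most $2k$, with equality only at its intended thresholds. In a check column the segments of weight 2 pairwise intersect, so it scores at most $k+1$, and equality requires one of them to be a run. As above, the total $4k+(k+1)T=O(\kappa^3)$ is attainable exactly when all checks can be passed. Gains are integers no larger than this total. A suitable $\varepsilon$ depending only on $\kappa$ therefore forces an exact answer, and the assumed scheme would put Clique in FPT. ■

These results concern worst-case complexity. The constants in Propositions 1 and 2 are large, and for a handful of levels the exact algorithm of [12] remains preferable. That algorithm also handles all decomposable scores. Our guarantees do not extend to the Bayesian and funcFit scores of [12], which can decrease when a run is split.
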